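# The Maximal Number of Memories of a Symmetric Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest number of stable states of a continuous Hopfield network with $n$ neurons and symmetric weights. For the saturating activation function, this is also the largest number of strict local minima of a quadratic function on the cube $[-1,1]^n$, and the classical bounds are $2^n$ and $O(3^n/\sqrt n)$. We prove that both miss the truth by an exponential factor: the growth rate $\Gamma$ satisfies $2.06<\Gamma<3$. The lower bound needs no self-couplings and also holds for $\tanh$. Seven neurons can already have $140>2^7$ stable states, and the naive mean-field approximation of an Ising model can have exponentially more local optima than the model has configurations. The upper bound makes no assumption on the size or the conditioning of the weights. Its proof compares the inertia of the weight matrix with martingale differences built from the stable states.

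## 1. Introduction

### 1.1. Motivation

An attractor network stores memories as stable equilibria. A network of $n$ binary neurons has only $2^n$ configurations. Graded neurons [9] are not subject to this limit, because each of them can be low, high or intermediate. Indeed, $n$ weakly coupled bistable neurons have $3^n$ equilibria, although only the $2^n$ equilibria without intermediate neurons are stable [5].

This leads to two questions about symmetric networks, the standard class whose dynamics descends an energy. Is $2^n$ the largest possible number of memories? If not, can the couplings stabilize $3^{n-o(n)}$ equilibria? We answer both questions in the negative for the saturating activation, and the first one also for $\tanh$.

### 1.2. The model

We consider the dynamics

$$\dot h=-h+A\,\phi(h)+b,\qquad h\in\mathbb R^n,\tag{1.1}$$

where $A$ is a real symmetric matrix, $b\in\mathbb R^n$, and $\phi$ acts on each coordinate. The activation is either $\tanh$ or the saturating function

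$$\operatorname{sat}(t)=\max\{-1,\min\{1,t\}\}$$

of cellular neural networks [6].

### 1.3. Terminology

A *stable state* is an asymptotically stable equilibrium of (1.1). A network has *no self-couplings* if $A$ has zero diagonal. We denote by $S(n)$ the largest number of stable states of (1.1) with $\phi=\operatorname{sat}$.

The *density* of a set $F\subset\{\pm1\}^N$ is $2^{-|N|}|F|$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\mathrm{HS}}$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The binary entropy $H$ is measured in nats.

### 1.4. Main results

The limit $\Gamma=\lim S(n)^{1/n}$ exists, and $S(n)\le\Gamma^n$ for every $n$ (Corollary 3.3). Our main result is

$$2.06<\Gamma<3 .$$

Theorem 4.3 gives the lower bound. For both activations, there are symmetric networks without self-couplings that have at least $218790^{\lfloor n/17\rfloor}$ stable states. The construction is elementary.

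Theorem 7.2 gives the upper bound and takes up most of the paper. Its constant is absolute, but the gap $3-\Gamma$ provided by the proof is very small. We do not determine $\Gamma$, and we prove no upper bound for $\tanh$.

The idea of the upper bound is the following. If there were $3^{n-o(n)}$ stable states, many saturated neurons could be flipped with almost no effect on the others. A neuron that behaves in this way excites itself, so it should be unstable at an intermediate value. The difficulty is that the weights may range over arbitrarily many orders of magnitude. We therefore attach a scale to each neuron and flip the neurons in decreasing order of scale.

### 1.5. Organization

Section 2 reviews related work, and Section 3 contains preliminaries. Section 4 proves the lower bound. Section 5 shows that stability makes certain pairs of sets of neurons rare. Section 6 constructs the scales. Section 7 shows that those pairs would be common if $\Gamma=3$. Section 8 lists open problems.

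## 2. Related work

### 2.1. Multistability of graded networks

The energy function of (1.1) goes back to Cohen and Grossberg [7] and Hopfield [9]. Conditions giving $3^n$ equilibria, $2^n$ of them stable, appear in [5], and the high-gain limit is analyzed in [17]. For random couplings, lowering the gain reduces the expected number of attractors [18]. As far as we recall, $2^n$ is stated as an upper bound for linear systems on a closed cube in [10]; nothing below depends on this attribution.

The states of Section 4 correspond to the edges of the cube that cross a central hyperplane, which were counted by O'Neil [12]. For three neurons they are analogous to the partially disordered states of Mekata's mean-field antiferromagnet [11].

### 2.2. Local minima of quadratic programs

Two faces of a polyhedron whose relative interiors contain strict local minima of a quadratic function cannot be nested. For the simplex and the orthant, this gives the Sperner bound, which is used in population genetics [16], in optimization [1] and for threshold-linear networks [8]. Lower bounds for the simplex are given in [3].

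For the cube, the same observation gives $S(n)=O(3^n/\sqrt n)$, by the bound on antichains of subcubes in [4]. We know of no earlier exponential improvement of this estimate, or of the estimate $S(n)\ge2^n$.

## 3. Stable states and quadratic functions on the cube

### 3.1. Regular states

Let $\phi=\operatorname{sat}$ and $W=A-I$. For $z\in[-1,1]^n$, the *field* is $f=Wz+b$, and the *free set* is $B=\{i:|z_i|<1\}$. The *pattern* of $z$ is the element of $\{-1,0,1\}^n$ that equals $0$ on $B$ and $z_i$ elsewhere.

**Definition 3.1.** The point $z$ is a *regular state* if $f_i=0$ for $i\in B$, if $z_if_i>0$ for $i\notin B$, and if $W_{BB}$ is negative definite.

Put $N=[n]\setminus B$ and $s=z_N$. At a regular state,

$$z_B=-W_{BB}^{-1}(W_{BN}s+b_B),\qquad f_N=(W/B)\,s+\text{const},\tag{3.1}$$

where $W/B=W_{NN}-W_{NB}W_{BB}^{-1}W_{BN}$. Thus a regular state is determined by its pattern. We denote by $F_B\subset\{\pm1\}^N$ the set of vectors $s$ that come from regular states with free set $B$.

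**Lemma 3.2.** *$S(n)$ is the largest number of regular states of a symmetric network with $n$ neurons. It is also the largest number of strict local minima of a quadratic function on $[-1,1]^n$.*

*Proof.* A regular state $z$ gives the equilibrium $h=z+f$, which has no coordinate equal to $\pm1$. Every eigenvalue of the Jacobian there is $-1$ or an eigenvalue of $W_{BB}$, so $h$ is stable.

Let $\mathcal E(z)=-\frac12\langle z,Wz\rangle-\langle b,z\rangle$. Along (1.1), $z=\operatorname{sat}(h)$ satisfies $\frac{d}{dt}\mathcal E(z)=-|\dot z|^2$ almost everywhere. Let $h^*$ be stable and $z^*=\operatorname{sat}(h^*)$. Consider the face on which $z_i=z_i^*$ whenever $|h_i^*|>1$. Every $z\ne z^*$ in this face and close to $z^*$ equals $\operatorname{sat}(h)$ for some $h$ close to $h^*$. Hence $\mathcal E(z)>\mathcal E(z^*)$. The coordinates with $|h^*_i|>1$ have $z_i^*f_i^*>0$, so near $z^*$ moving them into the cube strictly increases $\mathcal E$. Thus $z^*$ is a strict local minimum, and it determines $h^*=Az^*+b$.

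Finally, each face contains at most one strict local minimum in its relative interior. After a small perturbation of $(W,b)$, there is still a local minimum near each of them. For generic $(W,b)$, all principal minors of $W$ and all fields $f_N$ in (3.1) are nonzero. Every local minimum is then a regular state. ∎

**Corollary 3.3.** *The limit $\Gamma=\lim S(n)^{1/n}$ exists, $\Gamma\le3$, and $S(n)\le\Gamma^n$ for all $n$.*

*Proof.* We have $S(n)\le3^n$, and block-diagonal matrices give $S(n+n')\ge S(n)S(n')$. Apply Fekete's lemma. ∎

**Lemma 3.4.** *Let $M\subset[n]$. The regular states with a prescribed pattern outside $M$ restrict injectively to regular states of one symmetric network on $M$.*

*Proof.* Substitute the prescribed values $\pm1$, and eliminate the free coordinates outside $M$ as in (3.1). This gives a symmetric network with the same fields on $M$. A Schur complement of a negative definite matrix is negative definite. ∎

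### 3.2. Standard tools

We use the following facts.

**(F1)** There is an absolute constant $c_1>0$ with the following property. If $\Pi$ is an orthogonal projection of rank $q$ and $y$ is any vector, the set $\{s\in\{\pm1\}^N:|\Pi s-y|<\frac12\sqrt q\}$ has density at most $2e^{-c_1q}$ [14, Corollary 2.4].

**(F2)** The moduli of the eigenvalues of a square matrix $Z$ sum to at most $\|Z\|_1$. Moreover, $\|XY\|_1\le\|X\|_{\mathrm{HS}}\|Y\|_{\mathrm{HS}}$ [2].

**(F3)** For $t>0$, every matrix $P$ can be written as $P'+P''$ with $\|P'\|\le t$ and $\operatorname{rank}P''\le\|P\|_{\mathrm{HS}}^2/t^2$. This follows from the singular value decomposition.

**(F4)** Let $1\le q\le r$. On an affine space of dimension at most $q$, a list of $r$ strict affine inequalities has at most $(er/q)^q$ patterns of truth values.

**(F5)** A $q$-dimensional ball of radius $\rho$ can be covered by $(3\rho/\rho')^q$ balls of radius $\rho'\le\rho$.

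## 4. More than $2^n$ stable states

**Proposition 4.1.** *Let $n=2q+1\ge3$, $\lambda>1$, $A=-\lambda(\mathbf 1\mathbf 1^T-I)$ and $b=0$. The network has at least $n\binom{2q}{q}$ stable states in each of the following cases:*

1. *$\phi=\operatorname{sat}$;*
2. *$\phi=\tanh$, and the positive solution of $\alpha=\lambda\tanh\alpha$ satisfies*
$$\cosh^2\alpha>\lambda+(n-1)\lambda(\lambda-1).\tag{4.1}$$

*Proof.* There are $n\binom{2q}{q}$ vectors $z$ with $q$ entries $1$, with $q$ entries $-1$, and with one entry $0$. Each satisfies $Az=\lambda z$.

(1) The field is $(\lambda-1)z$ and $W_{BB}=(-1)$. Hence $z$ is a regular state.

(2) The point $h=\alpha z$ is an equilibrium. Its Jacobian is $-(C-A)C^{-1}$, where $C=\operatorname{diag}(\cosh^2h_i)$. It suffices to show that $C-A$ is positive definite. Write $v=(v_0,v')$, where $v_0$ is the coordinate at which $z$ vanishes, and let $\sigma$ be the sum of the entries of $v'$. Then

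$$\langle v,(C-A)v\rangle=(v_0+\lambda\sigma)^2+(\cosh^2\alpha-\lambda)|v'|^2-\lambda(\lambda-1)\sigma^2 .$$

Since $\sigma^2\le(n-1)|v'|^2$, this is positive for $v\ne0$, by (4.1). ∎

**Example 4.2.** For $\lambda=3,4$ we have $\lambda(1-\tanh(\lambda-\frac14))<2\lambda e^{1/2-2\lambda}<\frac14$. Hence $\alpha>\lambda-\frac14$ and $\cosh^2\alpha>\frac14e^{2\lambda-1/2}$. This verifies (4.1) in the following cases.

| $n$ | $\lambda$ | $\cosh^2\alpha$ | right side of (4.1) | stable states constructed | $2^n$ |
|---|---|---|---|---|---|
| $7$ | $3$ | $>61$ | $39$ | $140$ | $128$ |
| $17$ | $4$ | $>450$ | $196$ | $218790$ | $131072$ |

**Theorem 4.3.** *For $\phi=\operatorname{sat}$ and for $\phi=\tanh$, there are symmetric networks with $n$ neurons, without self-couplings, that have at least $218790^{\lfloor n/17\rfloor}$ stable states. In particular, $\Gamma>2.06$.*

*Proof.* Take $\lfloor n/17\rfloor$ disjoint copies of the second network in Example 4.2, and leave the remaining neurons uncoupled. Finally, $2.06^{17}<217000$. ∎

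**Remark 4.4.** These states are hyperbolic, so they persist under small changes of $A$ and $b$. Moreover, the points $\tanh h$ are critical points of the naive mean-field free energy of the Ising model with couplings $A$, and $C-A$ is its Hessian there. This free energy can therefore have more than $2.06^n$ strict local minima for large $n$.

## 5. An obstruction coming from stability

In this section $W$ is a symmetric $m\times m$ matrix, $D_1\ge\dots\ge D_m>0$, and $0<\kappa\le1$. We fix positive integers $k,d$ with $k+d\le m$. A *pair* $(B,J)$ consists of disjoint subsets of $[m]$ with $|B|=k$ and $|J|=d$.

**Definition 5.1.** Let $(B,J)$ be a pair and $E\subset J$. An index $j\in J\setminus E$ is *marked* for $(B,J,E)$ if there is a *test vector* $u\in\mathbb R^m$ with the following properties.

- **(T1)** $u_j=1$, the vector $u$ is supported on $B\cup\{i\in J\setminus E:i\ge j\}$, and $Wu$ vanishes on $B$.
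- **(T2)** $(Wu)_j\ge\kappa D_j$.
- **(T3)** $\displaystyle\sum_{i\ne j}u_i^2+\sum_{i\in J\setminus E,\ i\ne j}\big((Wu)_i/D_i\big)^2\le(\kappa/10)^2$.

The pair is *$c$-rich* if $W_{BB}$ is negative definite and, for some $E\subset J$, at least $cd$ indices are marked.

A test vector describes a flip of the neuron $j$ that barely affects the other neurons of $B\cup(J\setminus E)$.

Fix $c\in(0,1)$. For $|T|=k+d$ and $E\subset T$, let $\mathcal J(T,E)$ be the family of sets $J$ with $E\subset J\subset T$ such that $(T\setminus J,J)$ is $c$-rich with this $E$. Given $J^*\in\mathcal J(T,E)$, call $j\in T\setminus J^*$ a *branch point* of $J^*$ if $j$ is marked for $(T\setminus J,J,E)$ for some $J\in\mathcal J(T,E)$ with $J\cap[1,j)=J^*\cap[1,j)$.

**Lemma 5.2.** *Every $J^*\in\mathcal J(T,E)$ has at most $2d$ branch points.*

*Proof.* Put $B^*=T\setminus J^*$. For $u,v$ supported on $T$, define

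$$Q(u,v)=\sum_{i\in B^*}(Wu)_iv_i-\sum_{i\in J^*}u_i(Wv)_i .$$

The mixed terms cancel because $W$ is symmetric, so

$$Q(u,v)=\langle u_{B^*},W_{B^*B^*}v_{B^*}\rangle-\langle u_{J^*},W_{J^*J^*}v_{J^*}\rangle .$$

Thus $Q$ is symmetric, and it is negative definite on a subspace of codimension $d$.

Suppose there are $t$ branch points, and choose a test vector $u^j$ for each. The symmetric $t\times t$ matrix $G_{lj}=Q(u^l,u^j)$ has at most $d$ positive eigenvalues.

Put $a_l=(Wu^l)_l\ge\kappa D_l$. The test vectors vanish on $E$, so $G_{lj}/a_l=\langle\alpha^l,\beta^j\rangle$, where $\alpha^l,\beta^j\in\mathbb R^{T\setminus E}$ are given by

$$\alpha^l_i=\begin{cases}(Wu^l)_i/a_l,&i\in B^*,\\-u^l_iD_i/a_l,&i\in J^*\setminus E,\end{cases}\qquad\beta^j_i=\begin{cases}u^j_i,&i\in B^*,\\(Wu^j)_i/D_i,&i\in J^*\setminus E.\end{cases}$$

Let $\mathbf e_j$ be the $j$th coordinate vector. By (T1) and (T3), $|\beta^j-\mathbf e_j|\le1/10$.

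The set $J$ that provides $u^l$ agrees with $J^*$ below $l$. Hence (T1) gives $\alpha^l_i=0$ for $i<l$. Also $\alpha_l^l=1$, and $D_i/a_l\le1/\kappa$ for $i>l$. By (T1) and (T3) again, $|\alpha^l-\mathbf e_l|\le1/10$.

It follows from (F2) that $\operatorname{diag}(a)^{-1}G=I+Z$, with

$$\|Z\|_1\le\Big(\frac1{10}+\frac1{10}+\frac1{100}\Big)t\le\frac t2 .$$

The matrix $I+Z$ is similar to $\operatorname{diag}(a)^{-1/2}G\operatorname{diag}(a)^{-1/2}$. Its eigenvalues are therefore real, and at least $t-d$ of them are nonpositive. Each of these gives an eigenvalue of $Z$ of modulus at least one. By (F2), $t-d\le t/2$. ∎

The next proof is a coding argument in the spirit of [13].

**Proposition 5.3.** *For every $c\in(0,1)$ there is an integer $\ell\ge1$, depending only on $c$, such that if $k=\ell d$, then the fraction of pairs that are $c$-rich is at most $2^{-d}$.*

*Proof.* Put $p=1/(\ell+1)$ and fix $T,E$. We generate a random set containing $E$ by scanning $T\setminus E$ in increasing order. Call the step $j$ *special* if $j$ is marked for some $J\in\mathcal J(T,E)$ that agrees with all the previous choices. Include $j$ with probability $1/2$ at a special step, and with probability $p$ otherwise.

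Consider the run that produces a given $J^*\in\mathcal J(T,E)$. It includes between $cd$ and $d$ indices at special steps. By Lemma 5.2, it excludes at most $2d$ indices at special steps. Its probability is therefore at least

$$2^{-3d}\,p^{\,d-|E|-cd}(1-p)^k\ \ge\ (8e)^{-d}\,p^{(1-c)d-|E|}.$$

Hence $|\mathcal J(T,E)|\le(8e)^dp^{|E|-(1-c)d}$.

We have $\sum_{E\subset T}p^{|E|}=(1+p)^{k+d}\le e^d$ and $\binom{k+d}{d}\ge p^{-d}$. Among the pairs with union $T$, the fraction of $c$-rich ones is thus at most $(8e^2p^c)^d$. Choose $\ell$ so that $8e^2p^c\le1/2$. ∎

## 6. The scales of the fields

We measure an affine function by the distance from its gradient to a subspace of small dimension. Lemma 6.1 shows that, for a suitable subspace, this distance bounds the values from below with constant probability. Lemma 6.2 shows that, for fields, any such distance is usually an upper bound. Probabilities over $F$ refer to the uniform distribution.

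The first proof uses the relation between distances and dual bases that underlies the negative second moment identity of [15].

**Lemma 6.1.** *There is an absolute constant $c_0\in(0,1/10)$ such that, for every $\gamma\in(0,1)$, there is $\varepsilon>0$ for which the following holds when $m$ is large. Let $F\subset\{\pm1\}^N$ have density at least $e^{-\varepsilon m}$, and let $y_1,\dots,y_m$ be affine functions on $\mathbb R^N$ with gradients $w_i$. Then there is a subspace $U$ of dimension at most $\gamma m$ such that*

$$\Pr_{s\in F}\big(|y_i(s)|\ge c_0\operatorname{dist}(w_i,U)\big)\ge c_0\qquad\text{for all }i.$$

*Proof.* Choose $c_0<1/10$ with $H(2c_0)\le c_1/8$, and put $\varepsilon=c_1\gamma^2/40$.

For $R\subset[m]$, let $r_i(R)$ be the distance from $w_i$ to the span of $\{w_j:j\in R\}$. Call $i$ *bad* for $R$ if $\Pr(|y_i|\ge c_0r_i(R))<c_0$. A bad index has $r_i(R)>0$, and enlarging $R$ creates no new bad indices. If some $R$ of size at most $\gamma m/2$ has at most $\gamma m/2$ bad indices, we add them to $R$ and are done.

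Suppose there is no such $R$. Choose a random $R$ of size $\lfloor\gamma m/2\rfloor$ and a random $i\in R$. Then $i$ is bad for $R\setminus\{i\}$ with probability at least $\gamma/2$. Hence there are $R$ and $I\subset R$, with $t=|I|\ge\gamma^2m/4-1$, such that each $i\in I$ is bad for $R\setminus\{i\}$. Put $\rho_i=r_i(R\setminus\{i\})>0$.

By Markov's inequality, at least half of the $s\in F$ satisfy $|y_i(s)|\ge c_0\rho_i$ for at most $2c_0t$ indices $i\in I$. Take the most frequent such set of indices, and let $I'$ be its complement in $I$. Then $t'=|I'|\ge t/2$, and there is $F'\subset F$ of density at least

$$\tfrac12e^{-\varepsilon m-c_1t/8}\tag{6.1}$$

on which $|y_i|<c_0\rho_i$ for all $i\in I'$.

The vectors $w_i$, $i\in I'$, are linearly independent. Let $v_i$ be the dual basis of their span. The number $1/|v_i|$ is the distance from $w_i$ to the span of the others, so $|v_i|\le1/\rho_i$. The matrix $X$ with columns $\rho_iv_i$ therefore has rank $t'$ and $\|X\|_{\mathrm{HS}}^2\le t'$. Consequently, it has $q\ge t'/2$ singular values in $(0,\sqrt2]$. Let $\Pi$ be the projection onto the corresponding left singular vectors.

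For $s,s'\in F'$, the projection of $s-s'$ onto the span of the $w_i$, $i\in I'$, is $Xa$, where $a_i=(y_i(s)-y_i(s'))/\rho_i$. Therefore

$$|\Pi(s-s')|\le\sqrt2\,|a|\le2\sqrt2\,c_0\sqrt{t'}\le4c_0\sqrt q<\tfrac12\sqrt q .$$

By (F1), the density of $F'$ is at most $2e^{-c_1t/4}$. This contradicts (6.1) for large $m$. ∎

**Lemma 6.2.** *For every $\delta\in(0,1)$ there is $\theta\in(0,1/2)$ for which the following holds when $m$ is large. Consider a network with $m$ neurons such that*

$$W=\operatorname{diag}(D)P+L,\tag{6.2}$$

*where $D_i>0$, the rows of $P$ have norm at most one, and $\operatorname{rank}L\le\theta m$. If $F_B$ has density at least $e^{-\theta m}$, then*

$$\mathbb E_{s\in F_B}\,\#\{i:|f_i|>3D_i/\theta\}\le\delta m .$$

*Proof.* By (F3), we can write $f_i/D_i=(P'z)_i+g_i$, where $\|P'\|\le\theta^{-1/2}$ and $g$ ranges over a fixed affine space of dimension at most $2\theta m$. For each state, record the sets

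$$O=\{i:|(P'z)_i|>1/\theta\},\qquad G_\pm=\{i:\pm g_i>2/\theta\}.$$

Since $|P'z|^2\le m/\theta$, we have $|O|\le\theta m$. Together with (F4), this shows that there are at most $(e/\theta)^{3\theta m}$ records.

On $G_\pm\setminus O$ the field has sign $\pm$, so these neurons are saturated and the record determines their signs. Every $i$ with $|f_i|>3D_i/\theta$ lies in $G_+\cup G_-\cup O$. Hence the states with at least $\delta m/2$ such neurons form a fraction of $F_B$ that is at most

$$e^{\theta m}(e/\theta)^{3\theta m}\,2^{-(\delta/2-\theta)m}.$$

For small $\theta$ and large $m$, this is less than $\delta/2$. ∎

## 7. Fewer than $3^n$ stable states

### 7.1. Reduction to small free sets

**Lemma 7.1.** *Suppose that $\Gamma=3$, and let $\varepsilon>0$. For every large $m$ and every $k\le m$, there are a symmetric network with $m$ neurons and a family $\mathcal B$ of at least $e^{-\varepsilon m}\binom mk$ sets of size $k$ such that $F_B$ has density at least $e^{-\varepsilon m}$ for all $B\in\mathcal B$.*

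*Proof.* Take $n=10m$ and a network with $3^{n-o(n)}$ regular states. The patterns with fewer than $m$ zeros, or fewer than $m$ nonzero entries, form an exponentially small fraction of all patterns. Hence, for some $k'\in[m,n-m]$, a fraction $\nu=e^{-o(m)}$ of the patterns with exactly $k'$ zeros come from regular states.

Choose uniformly a pattern with $k'$ zeros, and then a set $M$ of $m$ neurons containing exactly $k$ of its zeros. Given $M$ and the pattern outside $M$, the pattern on $M$ is uniform among those with $k$ zeros. By Lemma 3.4, some network with $m$ neurons realizes a fraction at least $\nu$ of these patterns. At least a fraction $\nu/2$ of the sets $B$ then have $F_B$ of density at least $\nu/2$. ∎

### 7.2. The upper bound

**Theorem 7.2.** *We have $\Gamma<3$. Thus there is an absolute constant $\epsilon_0>0$ such that every symmetric network with $n$ saturating neurons has at most $(3-\epsilon_0)^n$ stable states.*

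*Proof.* Suppose that $\Gamma=3$. We will find more rich pairs than Proposition 5.3 allows.

*Step 1: constants.* We choose them in the following order.

- Take $c_0$ from Lemma 6.1, put $c=c_0/16$, and take $\ell$ from Proposition 5.3.
- Take $\theta_1$ from Lemma 6.2 with $\delta_1=c_0^3/512$. Put $K=3/(c_0\theta_1)$ and $\kappa=c_0^2/(16K)$.
- Choose $\xi\in(0,c_0/8)$ so small that $\zeta=H(\xi)+2\xi$ satisfies
$$(8+3600K^2/\kappa^2)\,\zeta\le c.\tag{7.1}$$
- Take $\theta_2$ from Lemma 6.2 with $\delta_2=c_0\xi/16$, and put $K'=3/\theta_2$.
- Choose $\eta$, $\gamma$ and $\varepsilon$ successively, each sufficiently small in terms of all the previous constants, with $1/\eta$ an integer.

Let $d$ be a large integer, $k=\ell d$ and $m=k/\eta$. Take the network and the family $\mathcal B$ of Lemma 7.1.

*Step 2: common scales.* For $B\in\mathcal B$, put $N=[m]\setminus B$. Let $y_i=z_i$ for $i\in B$ and $y_i=f_i$ for $i\in N$. By (3.1), these are affine functions of $s$. Let $r_i$ be the distances given by Lemma 6.1 for $F_B$.

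For $i\in B$ we have $r_i\le1/c_0$, because $|z_i|<1$; set $D_i^B=1/c_0$. For $i\in N$, set $D_i^B=\max\{r_i,\min_{F_B}|f_i|\}>0$. Then

$$y_i(s)/D_i^B=(P^Bs)_i+g_i(s),\tag{7.2}$$

where the rows of $P^B$ have norm at most one and $g$ is an affine map of rank at most $\gamma m$. Moreover,

$$\Pr_{s\in F_B}\big(|f_i|\ge c_0D_i^B\big)\ge c_0\qquad(i\in N).\tag{7.3}$$

The matrix $W$ differs from $W/B$, extended by zeros, by a matrix of rank $k$. Hence (6.2) holds with the scales $D^B$, and with rank at most $(\eta+\gamma)m\le\min\{\theta_1,\theta_2\}m$.

Let $B,B'\in\mathcal B$. Apply Lemma 6.2 to $F_{B'}$ with the scales $D^B$, and compare with (7.3) for $B'$. This gives

$$\#\{i\notin B':D_i^{B'}>KD_i^B\}\le\delta_1m/c_0 .$$

Fix $B_0\in\mathcal B$, put $D=D^{B_0}$, and relabel the neurons so that $D_1\ge\dots\ge D_m$. Using the last estimate in both directions, we see that for every $B\in\mathcal B$ the set

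$$X_B=\{i\notin B:D_i^B/D_i\notin[1/K,K]\}$$

has at most $2\delta_1m/c_0+k\le c_0^2m/128$ elements.

*Step 3: a random set of saturated neurons.* Fix $B\in\mathcal B$. Choose $s\in F_B$ and a $d$-subset $J\subset N$, uniformly and independently. Let $P^\circ$ be the submatrix of $P^B$ with rows $B\cup J$ and columns $J$, with the entries $(j,j)$ replaced by zero. Consider the following events.

- (a) At least $c_0d/2$ indices $j\in J$ satisfy $|f_j|\ge c_0D_j^B$.
- (b) $|J\cap X_B|\le c_0d/8$.
- (c) The set $Y=\{j\in J:|f_j|>K'D_j^B\}$ has at most $\xi d$ elements.
- (d) $\|P^\circ\|_{\mathrm{HS}}^2\le\eta^{1/2}d$.

By (7.3), event (a) has probability at least $c_0/2$. Since $|N|\ge m/2$, the quantities in (b), (c) and (d) have means at most $c_0^2d/64$, $2\delta_2d$ and $(k+d)d/|N|\le4\eta d$, respectively. By Markov's inequality, each of these three events fails with probability at most $c_0/8$.

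All four events therefore hold with probability at least $2c$. So for a fraction at least $c$ of the sets $J$, they hold for a fraction at least $c$ of the $s\in F_B$. Fix such a $J$, and keep only these $s$. We will show that $(B,J)$ is $c$-rich.

*Step 4: making the interactions nearly constant.* Keep only the states with the most frequent set $Y$, which costs a factor of at most $e^{H(\xi)d}$. Put $E=Y\cup(J\cap X_B)$ and $J'=J\setminus E$, so that $|E|\le c_0d/4$. Fixing the signs outside $J'$ in the most frequent way leaves a subset of $\{\pm1\}^{J'}$ of density at least $c\,e^{-\varepsilon m-H(\xi)d}$.

On this subset define $x(s)\in\mathbb R^{B\cup J'}$ by

$$x_i=c_0z_i\quad(i\in B),\qquad x_i=f_i/D_i^B-P^B_{ii}s_i\quad(i\in J').\tag{7.4}$$

Its entries are bounded by $K'+1$. By (7.2), $x=P^\circ s_J+g(s)+\text{const}$ on $B\cup J'$.

Apply (F3) to $P^\circ$ with $t=\eta^{1/8}$. Every $x(s)$ then lies within $\eta^{1/8}\sqrt d$ of a fixed affine space of dimension at most $\eta^{1/4}d+\gamma m\le2\eta^{1/4}d$. By (F5), the vectors $x(s)$ can be covered by

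$$\Big(3(K'+2)\sqrt{\ell+1}\;\eta^{-1/8}\Big)^{2\eta^{1/4}d}\le e^{\xi d}$$

balls of radius $2\eta^{1/8}\sqrt d$. Taking the most populated ball, we obtain a vector $x^0$ and a set $F'\subset\{\pm1\}^{J'}$ of density at least $e^{-\zeta d}$ such that

$$|x(s)-x^0|^2\le\zeta d\qquad(s\in F').\tag{7.5}$$

*Step 5: test vectors.* Choose $s\in F'$ uniformly, and reveal its coordinates in increasing order. For $j\in J'$ and a random vector $v$, put

$$\mu_j=\mathbb E[s_j\mid s_{<j}],\qquad\Delta_jv=\mathbb E[v\mid s_{\le j}]-\mathbb E[v\mid s_{<j}].$$

The chain rule for entropy and the inequality $\log2-H(\frac{1+\mu}2)\ge\mu^2/2$ give

$$\sum_j\mathbb E\mu_j^2\le2\zeta d.\tag{7.6}$$

Martingale differences are orthogonal, so (7.5) and (7.6) yield

$$\sum_j\mathbb E|\Delta_jx|^2\le\zeta d,\qquad\sum_j\sum_{i\in J',\,i>j}\mathbb E(\Delta_js_i)^2=\sum_i\operatorname{Var}\mu_i\le2\zeta d.$$

Define

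$$\mathrm{Err}_j=\sum_{i\ne j}(\Delta_jz_i)^2+\sum_{i\in J',\,i\ne j}(\Delta_jf_i/D_i)^2 .$$

Using (7.4), $|P_{ii}^B|\le1$, and $D_i^B\le KD_i$ on $J'$, we get

$$\sum_j\mathbb E\,\mathrm{Err}_j\le(c_0^{-2}+2+6K^2)\zeta d\le9K^2\zeta d.\tag{7.7}$$

Next let $\pi_j=\Pr(|f_j|\ge c_0D_j^B\mid s_{<j})$. By (a) and $|E|\le c_0d/4$, we have $\sum_j\mathbb E\pi_j\ge c_0d/4$. The expected number of $j$ with $\pi_j\ge c_0/8$ is therefore at least $c_0d/8=2cd$.

By (7.6), (7.7) and (7.1), the expected number of $j$ with $|\mu_j|>1/2$ or $\mathrm{Err}_j>\kappa^2/400$ is at most $cd$. Hence, for some $s$, at least $cd$ indices $j$ satisfy

$$\pi_j\ge c_0/8,\qquad|\mu_j|\le1/2,\qquad\mathrm{Err}_j\le\kappa^2/400 .$$

For each of them, put

$$u=\frac{\Delta_jz}{s_j-\mu_j}=\frac12\Big(\mathbb E[z\mid s_{<j},s_j=1]-\mathbb E[z\mid s_{<j},s_j=-1]\Big).$$

We have $W\Delta_jz=\Delta_jf$. All the states involved have $f_B=0$, and they have the same signs outside $\{i\in J':i\ge j\}$. This gives (T1). Since $|s_j-\mu_j|\ge1/2$, the bound on $\mathrm{Err}_j$ gives (T3). Finally, $f_j$ has the sign of $s_j$, so

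$$(Wu)_j=\frac12\sum_{\sigma=\pm1}\mathbb E\big[|f_j|\,\big|\,s_{<j},s_j=\sigma\big]\ge\frac12c_0\pi_jD_j^B\ge\kappa D_j .$$

This is (T2). Since $F_B\neq\varnothing$, the matrix $W_{BB}$ is negative definite. Thus $(B,J)$ is $c$-rich.

*Step 6: the contradiction.* A fraction at least $c\,e^{-\varepsilon m}$ of all pairs is $c$-rich. We may assume that $\varepsilon m\le d/2$. This fraction then exceeds $2^{-d}$ for large $d$, which contradicts Proposition 5.3. Hence $\Gamma<3$, and Corollary 3.3 gives the bound for every $n$. ∎

## 8. Discussion and open problems

### 8.1. The role of intermediate neurons

In Proposition 4.1, a single inhibitory direction stabilizes one intermediate neuron, whichever neuron it is. The free choice of that neuron gains a factor of order $n$, while balancing the other signs costs only a factor of order $\sqrt n$. This is why $2^n$ is exceeded.

Theorem 7.2 limits every mechanism of this kind. A symmetric network cannot leave both the positions of the intermediate neurons and the signs of the saturated ones almost unconstrained.

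### 8.2. Open problems

1. Determine $\Gamma$, or give an upper bound substantially below $3$.
2. Find the smallest $n$ with $S(n)>2^n$. By Example 4.2, it is at most $7$.
3. Decide whether Theorem 7.2 holds for $\tanh$.
4. Decide whether the Sperner bound for symmetric threshold-linear networks [8] admits an exponential improvement. Our test vectors use both saturation levels of a neuron, so the proof does not apply to that case.
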